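# OPTIMAL ERROR ESTIMATES FOR NONLINEAR EQUATIONS OF THE ACCRETIVE TYPE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $E$ be a real Banach space of dimension at least two, with modulus of smoothness $\rho$. Consider all equations $x+Tx=f$ in which $T$ is continuous and accretive on a closed convex set $K\subset E$ of diameter at most one, and $f-T$ maps $K$ into itself. With the best prescribed step sizes, the worst-case error of $n$ Mann steps is $1/(n\rho^{-1}(1/n))$, up to absolute constants. Some method using only values of $T$ has worst-case error tending to zero if and only if $E^*$ is uniformly convex. Suppose further that $E$ is an infinite-dimensional $L_p$ space, $1<p<\infty$, and that $T$ has a concave modulus of continuity $\omega$, with $\omega=1$ on $[1,\infty)$. Then the number of values of $T$ needed in the worst case for an error $\varepsilon\leqslant10^{-3}$ has exact order $\int_\delta^\infty\omega(t)t^{-2}\,dt$, where $\delta^{s-1}\omega(\delta)=\varepsilon^s$ and $s=\min\{p,2\}$. One deterministic method attains this order for every $\omega$, and the lower bound holds for randomised methods as well.

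## 1. INTRODUCTION

A mapping $T$ acting in a real Banach space $E$ is *accretive* if

$$\|x-y\|\leqslant\|x-y+t(Tx-Ty)\| \tag{1}$$

whenever $t>0$ and $x,y$ lie in its domain; $-T$ is then called *dissipative*. For continuous accretive $T$, the solvability of

$$x+Tx=f \tag{2}$$

requires nothing of the norm. This was shown by Martin [13] when $T$ is everywhere defined, and it follows from Deimling [6] when $Sx=f-Tx$ maps a closed convex set $K$ into itself.

Error estimates valid for all such maps have, by contrast, been obtained under geometric hypotheses. They usually concern the Mann process

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n,\qquad x_0\in K. \tag{3}$$

Bruck [2] obtained the rate $O(n^{-1/2})$ in Hilbert space, and Chidume [3] carried it to $L_p$, $p\geqslant2$. Using tools of Reich and of Nevanlinna and Reich [16], Chidume [4] then proved convergence when $K$ is bounded and $E^*$ is uniformly convex. His rates in $L_p$ are $O(n^{-(p-1)/2})$ for $1<p\leqslant2$ and $O(n^{-1/2})$ for $p\geqslant2$. The inequalities of Xu [19] improve the first of these to $O(n^{-(p-1)/p})$. Kohlenbach and Powell [11] gave rates for a range of related schemes in terms of moduli of smoothness or of continuity.

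All of these are upper estimates for particular schemes. They do not tell us whether the hypothesis on $E^*$ belongs to the problem or to the proof, nor how much can be gained from the continuity of $T$, which in [4] serves only to provide a solution. Faster methods for Hölder continuous monotone maps from $E$ to $E^*$ are known [14, 17], but such maps correspond to accretive ones only in Hilbert space.

In this paper we answer both questions. Put $\theta(n)=1/(n\rho^{-1}(1/n))$, where $\rho$ is the modulus of smoothness of $E$. Let $\dim E\geqslant2$, and take worst cases over all $K$ of diameter at most one and all $S\colon K\to K$ as above. We prove the following.

(a) The best worst-case error of (3) with prescribed $\lambda_n\in[0,1]$ has exact order $\theta(n)$, in every such space (Theorem 1).

(b) No method using $n$ values of $T$ has worst-case error below $10^{-6}\theta(2^n)$ (Theorem 2). Consequently, uniform convexity of $E^*$ is *necessary and sufficient* for the existence of a method with an error estimate uniform over this class.

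(c) In infinite-dimensional $L_p$ spaces, $1<p<\infty$, we determine the least number of values of $T$ needed for a given small error, for every concave modulus of continuity, up to constants depending only on $p$ (Theorems 3 and 4, Corollary 2). For Hölder exponent $\alpha\in[0,1)$, the optimal error has order $n^{1/s-1/(1-\alpha)}$, where $s=\min\{p,2\}$.

The upper estimate in (a) follows a standard argument. The new points are the three lower estimates and the upper estimate for an arbitrary modulus of continuity. The origins of the devices we use are recorded in Remark 5.

## 2. PRELIMINARIES

Throughout, $E$ is a real Banach space with $\dim E\geqslant2$. We say that $j\in E^*$ *norms* $x$ if $\|j\|=1$ and $\langle x,j\rangle=\|x\|$. By Kato's lemma [10], $S$ is dissipative if and only if, for all $x,y$ in its domain, some $j$ norming $x-y$ satisfies $\langle Sx-Sy,j\rangle\leqslant0$. We use the following special case of the fixed point theorem for strong pseudocontractions in [6].

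**THEOREM D.** *A continuous dissipative map of a nonempty closed convex subset of $E$ into itself has exactly one fixed point.*

A *problem* is a pair $(K,S)$, where $K\subset E$ is nonempty, closed and convex, $\operatorname{diam}K\leqslant1$, and $S=f-T\colon K\to K$ is continuous and dissipative. The fixed point $q$ of $S$ is the solution of (2). Taking $t=1$ in (1) gives

$$\|x-q\|\leqslant\|x-Sx\|,\qquad x\in K. \tag{4}$$

A *modulus* is a concave nondecreasing function $\omega\colon(0,\infty)\to(0,1]$ with $\omega(1)=1$. Then $\omega(t)/t$ is nonincreasing, and $\omega(t)\geqslant t$ on $(0,1]$. We put

$$\Omega(\delta)=\int_\delta^\infty\frac{\omega(t)}{t^2}\,dt .$$

A problem *has modulus* $\omega$ if $\|Sx-Sy\|\leqslant\omega(\|x-y\|)$ for $x\neq y$. Every problem has the modulus $\omega\equiv1$.

**DEFINITION.** A *deterministic method with $n$ evaluations* is given $E$ and $K$. It selects $n$ points of $K$ in succession, learns the value of $S$ at each, and returns a point $\hat x\in K$. Each choice is an arbitrary function of the preceding answers; we regard it as defined for all sequences of answers. A *randomised method* is a random choice of a deterministic one.

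We write $\mathcal E_n(E,\omega)$ for the infimum, over randomised methods, of the supremum of $\mathbb E\|\hat x-q\|$ over problems with modulus $\omega$. We put $\mathcal E_n(E)=\mathcal E_n(E,1)$. We write $\mathcal M_n(E)$ for the infimum, over $\lambda_0,\dots,\lambda_{n-1}\in[0,1]$, of the supremum of $\|x_n-q\|$ in (3) over all problems and all $x_0\in K$.

Clearly $\mathcal E_n(E)\leqslant\mathcal M_n(E)$. To bound $\mathcal E_n$ from below, it suffices to bound the mean error of every deterministic method over a finite family of problems with a common set $K$.

The modulus of smoothness of $E$ is

$$\rho(\tau)=\sup\left\{\tfrac12(\|x+\tau y\|+\|x-\tau y\|)-1:\ \|x\|=\|y\|=1\right\}.$$

It is convex and satisfies $\sqrt{1+\tau^2}-1\leqslant\rho(\tau)\leqslant\tau$. Moreover, $\rho(\tau)/\tau\to0$ as $\tau\to0$ if and only if $E^*$ is uniformly convex. In $L_p$, $1<p<\infty$, one has $\rho(\tau)\leqslant c_p\tau^{\min\{p,2\}}$. For these facts see [12]. For real $m\geqslant1$ define

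$$\Phi(m)=\frac1{\rho^{-1}(1/m)},\qquad\theta(m)=\frac{\Phi(m)}m .$$

Thus $\theta(m)=\rho(\tau)/\tau$ when $\rho(\tau)=1/m$. The function $\Phi$ is continuous and increasing, $\theta$ is nonincreasing, and for $A\geqslant1$,

$$\tfrac12\leqslant\Phi(m)\leqslant m,\qquad\Phi(Am)\leqslant A\Phi(m),\qquad\theta(Am)\geqslant\theta(m)/A. \tag{5}$$

**REMARK 1.** Suppose that for all $x,y$ we can write $Sx-Sy=v-\alpha(x-y)$ with $\alpha\geqslant0$ and $\|v\|\leqslant\alpha\|x-y\|$. Then $S$ is dissipative, by the triangle inequality.

**LEMMA 1.** *If $j$ norms $u$, $\|v\|\leqslant\sigma$ and $r>0$, then*

$$\|u+v\|\leqslant\max\{r+\sigma,\ \langle u+v,j\rangle\}+2r\rho(\sigma/r).$$

PROOF: This is clear if $\|u\|\leqslant r$. Otherwise the convexity of $\rho$ gives

$$\|u+v\|+\|u-v\|\leqslant2\|u\|+2\|u\|\rho(\sigma/\|u\|)\leqslant2\|u\|+2r\rho(\sigma/r).$$

It remains to use $\|u-v\|\geqslant\|u\|-\langle v,j\rangle$. ∎

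The next lemma finds, in any space, a plane whose unit ball has an approximate corner of size comparable to $\theta(m)$.

**LEMMA 2.** *Let $m\geqslant1$ and $\gamma=\theta(m)/480$. There are $a,b\in E$ with $\|a\|=1$ and $\|b\|\leqslant1$ such that, for all real $t,u$,*

$$|t|\leqslant\|ta+ub\|,\qquad|t|+\gamma|u|\leqslant\Big(1+\frac1{40m}\Big)\|ta+ub\|. \tag{6}$$

PROOF: Let $\rho(\tau)=1/(60m)$ and $\beta=\theta(m)/120$. Since $\rho(1/5)>1/60$, we have $\tau<1/5$. By (5), $\beta\leqslant\theta(60m)/2$, that is, $\tau\beta\leqslant\rho(\tau)/2=1/(120m)$. Hence there are unit vectors $x,y$ such that $N(u)=\|x+uy\|$ satisfies

$$N(\tau)+N(-\tau)>2+2\tau\beta .$$

The slopes of the chords of $N$ over $[-\tau,0]$ and $[0,\tau]$ differ by more than $2\beta$. Let $\xi\in[-1,1]$ be their mean. Then $\xi$ and $\xi\pm\beta$ are subgradients of the convex function $N$ at some points $u_0$ and $u_\pm$ of $[-\tau,\tau]$. By the Hahn–Banach theorem there are $j_0$ and $j_\pm$, norming $x+u_0y$ and $x+u_\pm y$ respectively, with

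$$\langle y,j_0\rangle=\xi,\qquad\langle y,j_\pm\rangle=\xi\pm\beta .$$

Put $z=x+u_0y$. Then $\|z\|\geqslant4/5$, and

$$0\leqslant\langle z,j_0-j_\pm\rangle=\langle x+u_\pm y,j_0-j_\pm\rangle+(u_0-u_\pm)\langle y,j_0-j_\pm\rangle\leqslant2\tau\beta .$$

Let $a=z/\|z\|$ and $b=(y-\xi a)/2$. We obtain $\langle a,j_\pm\rangle=1-\eta_\pm$, where

$$0\leqslant\eta_\pm\leqslant\tfrac52\tau\beta\leqslant\min\{\beta/2,\ 1/(40m)\}.$$

It follows that $\pm\langle b,j_\pm\rangle=(\beta\pm\xi\eta_\pm)/2\geqslant\beta/4=\gamma$.

Since $\langle ta+ub,j_0\rangle=t$, the first inequality in (6) holds. For the second we may assume $t\geqslant0$. Applying $j_+$ or $j_-$, according to the sign of $u$, gives $\|ta+ub\|\geqslant t-t/(40m)+\gamma|u|$. Now use the first inequality to estimate $t/(40m)$. ∎

We also need an estimate for the iteration of Halpern [9], in which the point of comparison need not be fixed.

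**LEMMA 3.** *Let $R$ be a nonexpansive self-map of a convex set $K$, and put $d(x)=\|x-Rx\|$. Let $z_0=x\in K$ and $z_i=(x+iRz_{i-1})/(i+1)$. Then, for all $u\in K$ and $i\geqslant0$,*

$$d(z_i)\leqslant d(u)+2\|x-u\|\,\frac{2+\ln(i+1)}{i+1}. \tag{7}$$

*In particular, $d(z_i)\leqslant d(x)$.*

PROOF: After a translation, $x=0$. We have

$$(i+1)\|z_i-u\|\leqslant\|u\|+i\|z_{i-1}-u\|+i\,d(u).$$

Induction gives $\|z_i-u\|\leqslant\|u\|+i\,d(u)/2$, and so $\|z_i\|\leqslant2\|u\|+i\,d(u)/2$. For $i\geqslant1$,

$$(i+1)(z_{i+1}-z_i)=i(Rz_i-Rz_{i-1})+\frac{z_{i+1}}{i+1}.$$

Since $z_1-z_0=z_1$, a second induction gives

$$(i+1)\|z_{i+1}-z_i\|\leqslant\sum_{l=1}^{i+1}\frac{\|z_l\|}l\leqslant\frac{i+1}2\,d(u)+2\|u\|\big(1+\ln(i+1)\big).$$

Finally, $Rz_i-z_i=(z_{i+1}-z_i)+z_{i+1}/(i+1)$, and (7) follows. ∎

## 3. MAIN RESULTS

We begin with the Mann process.

**THEOREM 1.** *For every real Banach space $E$ with $\dim E\geqslant2$ and every $n\geqslant1$,*

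$$10^{-6}\,\theta(n)\leqslant\mathcal M_n(E)\leqslant5\,\theta(n).$$

*The upper estimate holds with $\lambda_i=1/(i+1)$.*

PROOF: *The upper estimate.* With these step sizes, $Y_i=i(x_i-q)$ satisfies $Y_0=0$ and $Y_{i+1}=Y_i+(Sx_i-Sq)$. Kato's lemma and Lemma 1, with $\sigma=1$, give

$$\|Y_{i+1}\|\leqslant\max\{r+1,\|Y_i\|\}+2r\rho(1/r).$$

Hence $\|Y_n\|\leqslant r+1+2nr\rho(1/r)$. For $r=\Phi(n)$ the right side equals $1+3\Phi(n)$, which is at most $5\Phi(n)$.

*A family of maps.* Given $m\geqslant1$, take $a,b,\gamma$ from Lemma 2. The vectors $a,b$ are independent by (6). Let

$$K_0=\{ta+ub:\ |t|,|u|\leqslant3\},\qquad\chi(u)=\max\{-1,\min\{1,u\}\}.$$

For a real number $c$ put $g(u)=\chi(m(u-c))$. Let $1/40\leqslant\mu\leqslant1/30$, and let $g_1$ be a nondecreasing Lipschitz function with $|g_1|\leqslant1$. Let $k$ be a function with $|k|\leqslant\gamma$ and $|k(u)-k(u')|\leqslant\gamma|g(u)-g(u')|$. Define

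$$Sx=k(u)\,a-\big(g(u)+g_1(u)\big)\,b-\mu x,\qquad x=ta+ub. \tag{8}$$

This is a Lipschitz map of $K_0$ into itself.

To see that it is dissipative, write $w=x-x'=\Delta t\,a+\Delta u\,b$. The increments of $g$ and $g_1$ are $\alpha\Delta u$ and $\alpha_1\Delta u$, with $0\leqslant\alpha\leqslant m$ and $\alpha_1\geqslant0$. The increment of $k$ satisfies $|\Delta k|\leqslant\gamma\alpha|\Delta u|$. Thus

$$Sx-Sx'=\big(\Delta k+(\alpha+\alpha_1)\Delta t\big)a-(\alpha+\alpha_1+\mu)w .$$

By (6), the first term on the right has norm at most

$$\alpha(|\Delta t|+\gamma|\Delta u|)+\alpha_1|\Delta t|\leqslant(\alpha+\alpha_1+\mu)\|w\|,$$

so Remark 1 applies. Since $\operatorname{diam}K_0\leqslant12$, the map $x\mapsto S(12x)/12$ on $K_0/12$ is a problem. We work on $K_0$ and divide errors by $12$ at the end.

*The lower estimate.* Let $\lambda_0,\dots,\lambda_{n-1}$ be given. Take $m=10n$, $c=0$ and $k=\gamma|g|$. Consider the recursion

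$$u_{i+1}=(1-\lambda_i)u_i-\lambda_i\big(g(u_i)+\operatorname{sgn}u_i+\mu u_i\big). \tag{9}$$

Each of its $n$ steps is piecewise affine, with slopes $1-\lambda_i(1+\mu)$ and $1-\lambda_i(1+\mu+m)$. Choose $\mu\in[1/40,1/30]$ so that none of these slopes vanishes. Every step is then finite-to-one, so there is $u_0\in[-3,3]$ for which $u_0,\dots,u_{n-1}$ are all nonzero.

Let $g_1(u)=\chi(m_1u)$, with $m_1$ so large that $g_1(u_i)=\operatorname{sgn}u_i$ for $i<n$. The map (8) has the fixed point $q=0$. Its Mann sequence starting at $x_0=\gamma a+u_0b$ is $x_i=t_ia+u_ib$, where the $u_i$ obey (9) and

$$t_{i+1}=(1-\lambda_i)t_i+\lambda_i\big(\gamma|g(u_i)|-\mu t_i\big).$$

By induction, $|t_i|\leqslant2\gamma$. Also

$$|u_{i+1}|=\big|(1-\lambda_i)|u_i|-\lambda_iv_i\big|,\qquad v_i=|g(u_i)|+1+\mu|u_i|\in[1,3].$$

If $|u_i|\geqslant1/m$, then $|g(u_i)|=1$ and $|u_{i+1}|\geqslant(1-\lambda_i)|u_i|-3\lambda_i$. If $|u_i|<1/m$, then

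$$|u_{i+1}|\geqslant\lambda_i-(1-\lambda_i)|u_i|\geqslant(1-\lambda_i)|u_i|+\lambda_i-2/m .$$

In both cases $V_i=|u_i|+4t_i/\gamma$ satisfies

$$V_{i+1}\geqslant(1-\lambda_i)V_i+\lambda_i(1-8\mu)-2/m .$$

Since $V_0\geqslant4$, induction gives $V_n\geqslant1-8\mu-2n/m>1/2$. By (6),

$$\gamma/2\leqslant\gamma V_n\leqslant4(|t_n|+\gamma|u_n|)\leqslant5\|x_n-q\| .$$

Therefore $\mathcal M_n(E)\geqslant\gamma/120$, and $\gamma\geqslant\theta(n)/4800$ by (5). ∎

The same maps set a limit to every other method.

**THEOREM 2.** *For every real Banach space $E$ with $\dim E\geqslant2$ and every $n\geqslant1$,*

$$\mathcal E_n(E)\geqslant10^{-6}\,\theta(2^n).$$

PROOF: In (8) take $m=2^{n+4}$, $\mu=1/40$, $g_1=0$ and $k=\pm\gamma(1-|g|)$. Let $c$ range over the numbers $2i/m$, with $i$ an integer and $|c|\leqslant1/2$. There are more than $2^{n+3}$ of these, and the strips $\{|u-c|<1/m\}$ are disjoint.

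For given $c$, the two maps have the fixed points $\pm t_*a+u_*b$, where

$$u_*=\frac{mc}{m+1+\mu},\qquad t_*=\gamma\Big(\frac1{1+\mu}-|u_*|\Big)\geqslant0.45\,\gamma .$$

Outside the strip belonging to $c$, the two maps agree and have the value $b-\mu x$ or $-b-\mu x$.

Fix a deterministic method. If every query $x$ is answered by one of these two values, in all possible ways, then fewer than $2^n$ query points occur altogether. For at least $7/8$ of the numbers $c$, the corresponding strip contains none of these points. For such $c$, induction on the queries shows that the method receives the same answers for both signs, and so returns the same point. The sum of its two errors is at least $2t_*$.

The mean error over the whole family is thus at least $\frac78(0.45\,\gamma)>\gamma/3$. After rescaling, $\mathcal E_n(E)\geqslant\gamma/36$, and $\gamma\geqslant\theta(2^n)/7680$ by (5). ∎

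**COROLLARY 1.** *For a real Banach space $E$ with $\dim E\geqslant2$, the following are equivalent:*

(i) *$E^*$ is uniformly convex;*

(ii) *$\mathcal M_n(E)\to0$;*

(iii) *$\mathcal E_n(E)\to0$.*

PROOF: Condition (i) says that $\theta(m)\to0$ as $m\to\infty$. By Theorems 1 and 2,

$$10^{-6}\theta(2^n)\leqslant\mathcal E_n(E)\leqslant\mathcal M_n(E)\leqslant5\theta(n).\qquad∎$$

We next construct a method which takes advantage of whatever continuity $T$ possesses.

Fix a problem, an integer $k\geqslant2$ and a tolerance $\sigma>0$, and put $h=2^{1-k}$. For $x\in K$ let $Rx$ be the solution $y\in K$ of

$$y=(1-h)x+hSy,$$

which exists by Theorem D. By (1), $R$ has Lipschitz constant at most $1-h$, and $Rq=q$.

The method uses the following substitute $\tilde R$ for $R$. Starting from $y_0=x$, compute $y_{i+1}=(1-h)x+hSy_i$ until $\|y_{i+1}-y_i\|\leqslant\sigma$, and then put $\tilde Rx=y_{i+1}$.

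Let $m_0=1$ and $m_l=\lceil2^l/l^3\rceil$ for $l\geqslant1$. Then

$$\sum_{l\geqslant0}2^{-l}m_l<4,\qquad\sum_{l\geqslant0}l\,2^{-l}m_l<4 .$$

For $l\geqslant1$ let $H_lx$ be the point $z_{m_l}$ of Lemma 3, and define

$$F_0=R,\qquad F_l=F_{l-1}\circ F_{l-1}\circ H_l .$$

Thus $F_l$ involves $\sum_{i\leqslant l}2^{l-i}m_i<4\cdot2^l$ applications of $R$. Replacing $R$ by $\tilde R$ throughout defines $\tilde H_l$ and $\tilde F_l$. The purpose of the maps $H_l$ is to keep $\|x-Rx\|$ small, so that $\tilde R$ is cheap on average. Finally put

$$G_k=\sum_{l=1}^kl^4\theta(2^l),\qquad N_k=56\cdot2^k\big(1+\log_2(1+G_k)\big),$$

with $G_0=0$.

**THE METHOD.** Choose any $p_0\in K$. Given $p_i$, try $k=2,3,\dots$ in turn. For each $k$, attempt to compute $\tilde F_kp_i$ with

$$\sigma=\frac{2^{-i}}{80\,\Phi(2^k)},$$

and abandon the attempt if it needs more than $N_k$ evaluations of $S$. The result of the first completed attempt is $p_{i+1}$.

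The method makes no reference to $\omega$. To state its cost, for $L\geqslant1$ let

$$\Gamma(L)=1+\log_2\big(1+G_{\lfloor\log_2(8L)\rfloor}\big).$$

Since $G_k\leqslant k^5$, we have $\Gamma(L)=O(\log\log(16L))$ in every space. If $\rho(\tau)\leqslant c\tau^s$ with $s>1$, then $\Phi(m)\leqslant(cm)^{1/s}$, and $\Gamma$ is bounded by a constant depending only on $c$ and $s$.

**THEOREM 3.** *Let $E$ be a real Banach space with $\dim E\geqslant2$. Every point $p_i$ produced by the method satisfies $\|p_i-q\|\leqslant2^{-i}$. Suppose that the problem has modulus $\omega$, let $0<\delta\leqslant1$, and put $L=\omega(\delta)/\delta$. Then, after at most $1792\,\Gamma(L)\,\Omega(\delta)$ evaluations, the method has produced a point $p_i$ with*

$$2^{-i}\leqslant640\,\delta\,\Phi(L).$$

PROOF: *Step 1: accumulation of errors.* Let $z=\tilde Rx$, so that $z=(1-h)x+hSy$ for some $y\in K$ with $\|z-y\|\leqslant\sigma$. Let $w=Rx'$, and choose $j$ norming $y-w$ with $\langle Sy-Sw,j\rangle\leqslant0$. Then

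$$\langle z-w,j\rangle=(1-h)\langle x-x',j\rangle+h\langle Sy-Sw,j\rangle\leqslant\|x-x'\| .$$

Lemma 1, applied to $y-w$ and $z-y$, gives

$$\|\tilde Rx-Rx'\|\leqslant\max\{r+\sigma,\|x-x'\|\}+2r\rho(\sigma/r).$$

Now compute $F_lv$ and $\tilde F_lv$ side by side, from the same point $v$. Forming a convex combination does not increase the largest distance so far between corresponding points. So, with $m=4\cdot2^l$, this distance never exceeds $r+\sigma+2mr\rho(\sigma/r)$. Take $r=\sigma\Phi(m)$ and use (5). We find that all corresponding points of the two computations differ by at most

$$\sigma\big(1+3\Phi(m)\big)\leqslant20\,\sigma\Phi(2^l). \tag{10}$$

*Step 2: accuracy.* The maps $H_l$ do not increase distances to $q$, and $F_k$ contains $2^k$ copies of $F_0$. If $\|p_i-q\|\leqslant2^{-i}$ and an attempt is completed, then (10) gives

$$\|\tilde F_kp_i-q\|\leqslant(1-h)^{2^k}2^{-i}+20\,\sigma\Phi(2^k)\leqslant\big(e^{-2}+\tfrac14\big)2^{-i}\leqslant2^{-i-1}.$$

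This proves the first assertion.

*Step 3: cost of an attempt.* We show that an attempt is completed whenever

$$\|Sx-Sy\|\leqslant2^{k-2}\max\{\|x-y\|,\sigma\}\qquad(x,y\in K). \tag{11}$$

Put $d(x)=\|x-Rx\|$. This function has Lipschitz constant at most $2$. Neither $R$ nor, by Lemma 3, any $H_l$ increases it, and hence no $F_l$ does.

Under (11), the increments $\|y_{i+1}-y_i\|$ in the definition of $\tilde Rx$ are at least halved as long as they exceed $\sigma$. Moreover,

$$\|y_1-y_0\|\leqslant h\|Sx-SRx\|+d(x)\leqslant2\max\{d(x),\sigma\}.$$

So the number of evaluations needed for $\tilde Rx$ is at most

$$3+\log_2\max\{1,d(x)/\sigma\}. \tag{12}$$

CLAIM: If $v$ is the argument of an occurrence of $\tilde F_l$, $0\leqslant l\leqslant k$, in the computation of $\tilde F_kp_i$, then there is $u\in K$ with

$$\|v-u\|\leqslant80\,\sigma\Phi(2^l),\qquad d(u)\leqslant640\,\sigma(G_k-G_l). \tag{13}$$

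For $l=k$ take $u=q$. Suppose (13) holds for an occurrence with $l\geqslant1$, and put $u'=H_lv$ and $u''=F_{l-1}u'$. Since $2+\ln(m_l+1)\leqslant4l$ and $m_l\geqslant2^l/l^3$, inequality (7) gives

$$d(u'')\leqslant d(u')\leqslant d(u)+640\,\sigma\,l^4\theta(2^l)\leqslant640\,\sigma(G_k-G_{l-1}).$$

The two occurrences of $\tilde F_{l-1}$ have the arguments $\tilde H_lv$ and $\tilde F_{l-1}\tilde H_lv$. By (10) and (5), these lie within $40\,\sigma\Phi(2^{l-1})$ of $u'$ and $u''$ respectively. The claim follows by downward induction.

Say that an application of $\tilde R$ has level $l\geqslant1$ if it belongs to an occurrence of $\tilde H_l$, and level $0$ if it is an occurrence of $\tilde F_0$. There are $2^{k-l}m_l$ applications of level $l$. By (13),

$$d(v)\leqslant\sigma\big(640G_k+160\Phi(2^l)\big).$$

The same bound holds for the exact Halpern iterates starting at $v$. By (10), the argument $x$ of any application of level $l$ therefore satisfies

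$$d(x)\leqslant\sigma\big(640G_k+200\Phi(2^l)\big)\leqslant2^{10+l}(1+G_k)\sigma .$$

By (12), the total cost is at most

$$\sum_{l=0}^k2^{k-l}m_l\big(13+l+\log_2(1+G_k)\big)\leqslant2^k\big(56+4\log_2(1+G_k)\big)\leqslant N_k .$$

*Step 4: summation.* For $0<t\leqslant1$ put

$$\psi(t)=t\,\Phi(\omega(t)/t)=\omega(t)\,\theta(\omega(t)/t).$$

Then $\psi$ is continuous and nondecreasing, $\psi(t)/t$ is nonincreasing, and $\psi(1)\geqslant1/2$. For each $i\geqslant0$ with $2^{-i}>640\,\psi(\delta)$, choose $t_i\in[\delta,1]$ with $640\,\psi(t_i)=2^{-i}$. The two monotonicity properties give $t_{i+1}\leqslant t_i/2$.

Put $L_i=\omega(t_i)/t_i\in[1,L]$, and let $k$ satisfy $4L_i\leqslant2^k<8L_i$. By (5), the tolerance used for this $i$ and $k$ satisfies $\sigma\geqslant t_i$. Since $\omega(t)\leqslant L_i\max\{t,t_i\}$ for all $t$, condition (11) holds. The passage from $p_i$ to $p_{i+1}$ thus costs at most

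$$N_2+\dots+N_k\leqslant896\,\Gamma(L)L_i .$$

Finally, $L_i\leqslant2\int_{t_i}^{2t_i}\omega(t)t^{-2}\,dt$, and the intervals $(t_i,2t_i)$ are disjoint. Hence $\sum_iL_i\leqslant2\Omega(\delta)$, which completes the proof. ∎

For the converse, recall that $\ell_s$ is *finitely representable* in $E$ if, for every $D$ and every $\eta>0$, the space $\mathbb R^D$ can be identified with a subspace of $E$ in such a way that $\|x\|_s\leqslant\|x\|\leqslant(1+\eta)\|x\|_s$.

**THEOREM 4.** *Let $1\leqslant s\leqslant2$, and let $\ell_s$ be finitely representable in $E$. For every modulus $\omega$, every $\delta\in(0,1]$ and every integer $n$ with $0\leqslant n\leqslant\Omega(\delta)/4$,*

$$\mathcal E_n(E,\omega)\geqslant\tfrac1{300}\,\delta^{1-1/s}\,\omega(\delta)^{1/s}.$$

PROOF: Put $L=\omega(\delta)/\delta$, $\Lambda=L/4$ and $M=n+\lfloor L\rfloor$.

*Step 1: a sorting map.* For $x\in\mathbb R^M$ and $0<a\leqslant1$ define

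$$c_0=a+\min\{0,x_1,\dots,x_M\},\qquad c_i=\min\{c_{i-1},x_i\},\qquad(W_ax)_i=c_{i-1}-c_i .$$

Considering separately the cases $\min_i x_i<0$ and $\min_i x_i\geqslant0$, we see that $c_0=a+\min\{0,c_M\}$. In particular, $\|W_ax\|_1=c_0-c_M\leqslant a$.

The vector $y=x+W_ax$ has coordinates $y_i=\max\{c_{i-1},x_i\}$. So $(y_i,c_i)$ is the pair $(x_i,c_{i-1})$ arranged in decreasing order. Arranging two pairs in the same order does not increase their $\ell_s$ distance. With primes referring to a second vector $x'$, this gives

$$|y_i-y_i'|^s+|c_i-c_i'|^s\leqslant|x_i-x_i'|^s+|c_{i-1}-c_{i-1}'|^s .$$

Sum over $i$ and use $|c_0-c_0'|\leqslant|c_M-c_M'|$. It follows that $I+W_a$ is nonexpansive in $\ell_s^M$. Consequently

$$\|W_ax-W_ax'\|_s\leqslant2\min\{\|x-x'\|_s,a\}.$$

Let $\phi(t)=\frac14\min\{Lt,\omega(t)\}$, with $\phi(0)=0$. This concave function equals $\Lambda t$ on $[0,\delta]$, equals $\omega/4$ on $[\delta,\infty)$, and is constant on $[1,\infty)$. Therefore

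$$\phi(t)=\int\min\{t,a\}\,d\nu(a),$$

where $\nu=-\phi''$ is a positive measure on $(0,1]$ of mass $\Lambda$. Put $W=\int W_a\,d\nu(a)$. Then $I+W/\Lambda$ is nonexpansive in $\ell_s^M$, and for $x\neq x'$,

$$\|Wx\|_s\leqslant\tfrac14,\qquad\|Wx-Wx'\|_s\leqslant2\phi(\|x-x'\|_s)\leqslant\tfrac12\,\omega(\|x-x'\|_s). \tag{14}$$

Let $W^{(r)}x$ be obtained by applying the same construction to $(x_1,\dots,x_r)$ and appending $M-r$ zeros. Directly from the definition,

$$Wx=W^{(r)}x\qquad\text{if }x_i\geqslant x_r\text{ for all }i>r. \tag{15}$$

*Step 2: its fixed point.* Define $q_0=1$ and $q_i+\phi(q_i)=\phi(q_{i-1})$. Then $0<q_i<q_{i-1}$. At the point $(q_1,\dots,q_M)$ we have $c_i=\min\{a,q_i\}$ for $0\leqslant i\leqslant M$, so this point is fixed by $W$.

For each $i$,

$$\int_{q_i}^{q_{i-1}}\frac{\phi'(t)}t\,dt\leqslant\frac{\phi(q_{i-1})-\phi(q_i)}{q_i}=1 .$$

On the other hand, integration by parts on $[\delta,1]$ gives

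$$\int_{\delta/e}^1\frac{\phi'(t)}t\,dt=\Lambda+\Big(\frac14-\Lambda+\int_\delta^1\frac{\phi(t)}{t^2}\,dt\Big)=\frac{\Omega(\delta)}4\geqslant n .$$

Since $\phi'>0$ on $(0,\delta)$, we conclude that $q_n\geqslant\delta/e$.

If $0<\xi\leqslant\delta$ and $q_{i-1}\geqslant\xi$, the recursion gives $q_i\geqslant\xi(1+4/L)^{-1}$. Hence $q_i\geqslant e^{-5}\delta$ for $n<i\leqslant M$. As $\lfloor L\rfloor\geqslant L/2$,

$$Q:=\Big(\sum_{i=n+1}^Mq_i^s\Big)^{1/s}\geqslant\frac{\delta L^{1/s}}{300}. \tag{16}$$

*Step 3: a family of problems in $E$.* Fix $\tau\in(0,1)$ and an integer $D>M$. Identify $\mathbb R^D$ with a subspace of $E$ as above, with $\eta=\min\{1,\tau/\Lambda\}$, and write $\mathbf e_1,\dots,\mathbf e_D$ for its unit vectors. The set $K=\{x:\|x\|_s\leqslant1/4\}$ has diameter at most $1$ in $E$.

For an injection $\pi\colon\{1,\dots,M\}\to\{1,\dots,D\}$ put

$$U_\pi x=\sum_{i=1}^M\big[W(x_{\pi(1)}+\tau,\ x_{\pi(2)}+2\tau,\ \dots,\ x_{\pi(M)}+M\tau)\big]_i\,\mathbf e_{\pi(i)},$$

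$$S_\pi=(1-\tau)U_\pi-\tau I .$$

By (14), $S_\pi$ maps $K$ into $K$, and for distinct $x,x'\in K$,

$$\|S_\pi x-S_\pi x'\|\leqslant(1-\tau)\,\omega(\|x-x'\|)+\tau\|x-x'\|\leqslant\omega(\|x-x'\|).$$

The map $P=I+U_\pi/\Lambda$ is nonexpansive in $\ell_s^D$, so it has Lipschitz constant at most $1+\eta$ in $E$. Since

$$S_\pi=(1-\tau)\Lambda P-\big((1-\tau)\Lambda+\tau\big)I$$

and $\Lambda\eta\leqslant\tau$, the map $S_\pi$ is continuous and, by Remark 1, dissipative. So $(K,S_\pi)$ is a problem with modulus $\omega$.

Let $q^\pi$ be its solution, and let $\bar q=\sum_{i=1}^Mq_i\mathbf e_{\pi(i)}\in K$. Since $W$ has Lipschitz constant at most $2\Lambda$, we have $\|\bar q-U_\pi\bar q\|_s\leqslant2\Lambda M^2\tau$. By (4),

$$\|\bar q-q^\pi\|\leqslant2\|\bar q-S_\pi\bar q\|_s\leqslant(4\Lambda M^2+1)\tau. \tag{17}$$

*Step 4: one coordinate for each evaluation.* Fix a deterministic method, and choose $\pi$ uniformly at random. Consider the auxiliary run in which the $r$th query $x^r$ is answered by the formula for $S_\pi x^r$ with $W^{(r)}$ in place of $W$. Let $x^{n+1}$ be the point returned. By induction, $x^r$ depends only on $\pi(1),\dots,\pi(r-1)$.

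Let $\mathcal G$ be the event that

$$|x^r_{\pi(i)}|<\tau/2\qquad\text{whenever }1\leqslant r\leqslant n+1\text{ and }r\leqslant i\leqslant M .$$

A point of $K$ has at most $(2\tau)^{-s}$ coordinates of absolute value at least $\tau/2$. Given $\pi(1),\dots,\pi(r-1)$, each $\pi(i)$ with $i\geqslant r$ is uniformly distributed over at least $D-M$ indices. Hence

$$\mathbb P(\mathcal G)\geqslant1-\frac{M^2(2\tau)^{-s}}{D-M}.$$

On $\mathcal G$ we have $x^r_{\pi(i)}+i\tau>x^r_{\pi(r)}+r\tau$ for $i>r$. By (15), the auxiliary run then coincides with the true run. Looking at the coordinates $\pi(n+1),\dots,\pi(M)$ of the returned point and using (17), we obtain on $\mathcal G$

$$\|\hat x-q^\pi\|\geqslant Q-(M+4\Lambda M^2+1)\tau .$$

These bounds do not depend on the method. Letting $D\to\infty$ and then $\tau\to0$ gives $\mathcal E_n(E,\omega)\geqslant Q$, and (16) completes the proof. ∎

Let $N(\varepsilon)$ be the least $n$ with $\mathcal E_n(E,\omega)\leqslant\varepsilon$. We write $\asymp$ for equality up to positive constant factors.

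**COROLLARY 2.** *Let $1<s\leqslant2$. Suppose that $\rho(\tau)\leqslant c\tau^s$ for all $\tau>0$ and that $\ell_s$ is finitely representable in $E$. Then, for every modulus $\omega$ and every $\varepsilon\in(0,10^{-3}]$,*

$$N(\varepsilon)\asymp\int_\delta^\infty\frac{\omega(t)}{t^2}\,dt,\qquad\text{where }\ \delta^{s-1}\omega(\delta)=\varepsilon^s .$$

*The constants depend only on $c$ and $s$, and the method of Theorem 3 attains this order. In particular, the conclusion holds in every infinite-dimensional $L_p$ space, $1<p<\infty$, with $s=\min\{p,2\}$.*

PROOF: The function $\psi_s(t)=t^{1-1/s}\omega(t)^{1/s}$ is an increasing bijection of $(0,1]$ onto itself. Put $J(\varepsilon)=\Omega(\psi_s^{-1}(\varepsilon))$. For $0<\kappa\leqslant1$ we have $\psi_s(\kappa t)\leqslant\kappa^{1-1/s}\psi_s(t)$ and $\Omega(\kappa t)\leqslant\Omega(t)/\kappa$. Hence

$$J(\varepsilon/A)\leqslant A^{s/(s-1)}J(\varepsilon)\qquad(A\geqslant1,\ 0<\varepsilon\leqslant1). \tag{18}$$

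Since $\Phi(m)\leqslant(cm)^{1/s}$ and $\Gamma$ is bounded, Theorem 3 gives $N(\varepsilon)\leqslant CJ\big(\varepsilon/(640c^{1/s})\big)$, with $C$ depending only on $c$ and $s$. Theorem 4 gives $N(\varepsilon)>J(1000\varepsilon)/4$. Both bounds are comparable to $J(\varepsilon)$ by (18).

For the last assertion, an infinite-dimensional $L_p$ space contains $\ell_p$ isometrically, which settles the case $p\leqslant2$. For $p>2$ use Dvoretzky's theorem [8], by which $\ell_2$ is finitely representable in every infinite-dimensional Banach space. ∎

**ERROR ESTIMATES.** Let $E$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, and let $\omega(t)=\min\{1,t^\alpha\}$ with $0\leqslant\alpha<1$. Then $\Omega(\delta)\asymp\delta^{\alpha-1}$. Corollary 2 gives, with constants depending on $p$ and $\alpha$,

$$\mathcal E_n(E,\omega)\asymp n^{-\frac{p-1+\alpha}{p(1-\alpha)}}\qquad\text{if }1<p\leqslant2,$$

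and

$$\mathcal E_n(E,\omega)\asymp n^{-\frac{1+\alpha}{2(1-\alpha)}}\qquad\text{if }2\leqslant p<\infty .$$

For the modulus equal to $t\ln(e/t)$ on $(0,1]$, it gives $N(\varepsilon)\asymp\ln^2(1/\varepsilon)$.

**REMARK 2.** The case $\alpha=0$ decides the sharpness of the estimates in [4]. For $p\geqslant2$, no method improves on the worst-case order $n^{-1/2}$. For $1<p<2$, the correct order is $n^{-(p-1)/p}$. In both cases the Mann process with $\lambda_n=1/(n+1)$ is optimal. In all our lower estimates $K=-K$ and $S$ is Lipschitzian, with a constant depending on the example. Taking $f=0$ and $T=-S$, we therefore also have $f\in K$ and $T(K)\subset K$, as is assumed in [4].

**REMARK 3.** If $\ell_1$ is finitely representable in $E$, as it is in $L_1[0,1]$ and $C[0,1]$, Theorems 3 and 4 still identify the exponent. For $\omega(t)=\min\{1,t^\alpha\}$, $0<\alpha<1$, and large $n$, they give

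$$c_\alpha\,n^{-\alpha/(1-\alpha)}\leqslant\mathcal E_n(E,\omega)\leqslant C_\alpha\Big(\frac{\log\log n}n\Big)^{\alpha/(1-\alpha)} .$$

We do not know whether the iterated logarithm is needed.

**REMARK 4.** Corollary 1 concerns estimates which are uniform over all problems; it does not assert that (3) diverges for some fixed problem. The maps used in Theorems 1 and 2 are defined on plane subsets of $E$, and we do not claim that they have dissipative extensions to $E$. For a general space, Theorems 1 and 2 place $\mathcal E_n(E)$ between multiples of $\theta(2^n)$ and $\theta(n)$ without determining its order.

**REMARK 5.** The maps (8) were suggested by the accretive operators with nonconvex values in the plane with the maximum norm considered by Crandall and Liggett [5]. Approximating an implicit step by a few explicit ones is the idea behind Nemirovski's method [14], and Diakonikolas [7] combined inexact resolvents with Halpern's iteration in Hilbert space. When $u$ is a fixed point, Lemma 3 is a known estimate; see [1] and the references there. The model of computation, and the device of revealing one coordinate at a time by means of small offsets, are due to Nemirovsky and Yudin [15]. Random embedding in a space of high dimension is a standard way of treating randomised methods; see, for example, [18].
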